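# The Exact Capacity of a Real-Time Nondeterministic Stack

Claude

*Autonomous unpublished manuscript*

## Abstract

Nondeterministic stack RNNs can recognize every context-free language (CFL), but the known construction uses a stack alphabet that grows with the grammar. We determine how small this alphabet can be. First, every CFL over $k\ge2$ letters is accepted by a real-time pushdown automaton that pushes, replaces or pops one symbol per step and has only $k+1$ stack symbols, bottom marker included. It is therefore recognized by a nondeterministic stack RNN with the same stack alphabet. For automata, $k+1$ is optimal; the best earlier grammar-independent bound we know of is $O(k^{46})$. Second, the quantity that matters is the exponential growth rate of the number of substrings of the language. For every real $\lambda>1$, a stack alphabet of size $g$ suffices for all CFLs of growth rate at most $\lambda$ if and only if $g>\lambda$. The same threshold holds for the networks, with or without vectors on the stack and with any number of states and hidden units, provided that their decision margins on inputs of length $n$ are at least $2^{-\mathrm{poly}(n)}$.

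## 1 Introduction

A recurrent neural network (RNN) can be given access to hierarchical structure by connecting it to a differentiable stack (Joulin & Mikolov, 2015; Grefenstette et al., 2015). In the renormalizing nondeterministic stack RNN, or RNS-RNN (DuSell & Chiang, 2020; 2022), this stack is a weighted pushdown automaton (PDA) whose transition weights are chosen by the network. The PDA makes one move per input symbol, and each move pushes, replaces or pops a single stack symbol.

DuSell & Chiang (2023) proved that these moves suffice for all context-free languages (CFLs). Their proof packs strings of nonterminals into stack symbols, so its stack alphabet depends on the grammar. Their experiments suggest that much less might do. A network with three stack symbols learned to reverse strings over 200 letters, which a real-time PDA with three symbols cannot do. They also introduced a variant with vectors on the stack, the VRNS-RNN, to increase capacity further. This raises two questions. How many stack symbols does their recognition theorem really need? And how many of those can the neural controller save?

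For PDAs with unrestricted moves, two stack symbols always suffice (Goldstine et al., 1993), but spelling out one symbol as several takes time that a real-time automaton does not have. Hierarchies in the number of stack symbols are known for deterministic real-time PDAs with a bounded number of states (Masopust, 2013). The closest result we know of is the non-erasing Chomsky–Schützenberger theorem of Crespi Reghizzi & San Pietro (2019). It represents every CFL over $k$ letters using $O(k^{46})$ bracket types, regardless of the grammar, and so yields a real-time PDA with that many stack symbols.

We make three contributions. We construct, for every CFL over $k\ge2$ letters, a PDA of the required form with $k+1$ stack symbols, and we show that $k$ symbols are not enough. We refine the construction so that it needs only more symbols than the growth rate of the language's substrings. Finally, we prove that RNS-RNNs and VRNS-RNNs whose margins are at least $2^{-\mathrm{poly}(n)}$ cannot improve on this growth-rate threshold, even for unambiguous CFLs. Over $k$ letters, such networks can save at most one symbol in the worst case.

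## 2 Stack RNNs

We use the models of DuSell & Chiang (2023).

### 2.1 Restricted PDAs

A *restricted PDA* has states $Q$, input alphabet $\Sigma$, and stack alphabet $\Gamma$. It starts in state $q_0$ with the single symbol $\bot\in\Gamma$ on its stack. A transition depends on the state, the top symbol and the next input letter. It consumes that letter, enters a new state, and does one of three things: pushes a symbol, replaces the top symbol, or pops it.

The PDA accepts if some run ends in an accept state with $\bot$ on top. A run that empties the stack can neither continue nor accept. The symbol $\bot$ may be reused anywhere in the stack. We write stacks with the top on the left.

### 2.2 Nondeterministic stack RNNs

An RNS-RNN has an LSTM controller with hidden state $\mathbf h_t$ and memory cell $\mathbf c_t$, both initially zero. At step $t$, the controller receives an embedding of the letter $w_t$ and the previous stack reading $\mathbf r_{t-1}$. It computes gates $\mathbf i_t,\mathbf f_t,\mathbf o_t$ and a candidate $\mathbf g_t$ from affine functions of these and of $\mathbf h_{t-1}$, using the logistic function $\sigma$ for the gates and $\tanh$ for the candidate. Then

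$$\mathbf c_t=\mathbf f_t\odot\mathbf c_{t-1}+\mathbf i_t\odot\mathbf g_t,\qquad \mathbf h_t=\mathbf o_t\odot\tanh(\mathbf c_t),\qquad \Delta[t]=\exp(\mathbf W_a\mathbf h_t+\mathbf b_a).$$

The vector $\Delta[t]$ assigns a weight to each push, replace and pop transition over $Q$ and $\Gamma$. The weight of a run is the product of its transition weights, and the last remaining stack element cannot be popped. The reading $\mathbf r_t[(q,x)]$ is the total weight of the $t$-step runs that end in state $q$ with $x$ on top, divided by the total weight of all $t$-step runs.

In a VRNS-RNN, each stack element also carries a vector with entries in $[0,1]$. A push at step $t$ attaches $\mathbf v_t=\sigma(\mathbf W_v\mathbf h_t+\mathbf b_v)$, and a replacement keeps the old vector. In the numerator of the reading, each run's weight is multiplied by its top vector. Constant vectors give back the RNS-RNN, up to a scale factor.

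### 2.3 Language recognition

After reading $w\cdot\texttt{EOS}$, a network outputs

$$y=\sigma\big(\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_{|w|+1}+\mathbf b_1)+b_2\big).$$

It *recognizes* $L$ if $y>\frac12$ exactly when $w\in L$.

As in the original definition, parameters may be $\pm\infty$. Affine functions are evaluated term by term, with $\infty\cdot0=0$. We require the computation to be defined, so it never involves $\infty-\infty$, an infinite transition weight, or a reading with denominator zero.

**Definition 1.** The *margin* of a network on $w$ is the least nonzero absolute value among $1$, $y-\frac12$, and all numbers that are multiplied by an infinite weight during the computation. A network has *polynomial precision* if its margin is always at least $2^{-p(|w|)}$ for some polynomial $p$.

This definition does not round anything. Parameters are arbitrary reals, arithmetic is exact, and a network may reject with $y=\frac12$.

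## 3 Recognition power

In this section, we show that the stack alphabet need not depend on the grammar.

**Definition 2.** Let $f_L(m)$ be the number of strings of length $m$ that occur as substrings of members of $L$. The *growth rate* of $L$ is $\lambda(L)=\limsup_m f_L(m)^{1/m}$.

A language over $k$ letters has growth rate at most $k$.

**Proposition 1.** *Let $L$ be a CFL and let $g\ge2$ be an integer with $g>\lambda(L)$. Then $L$ is accepted by a restricted PDA with $g$ stack symbols.*

*In particular, $k+1$ stack symbols suffice over $k\ge2$ letters. In that case, $(2s)^{O(k\log k)}$ states suffice, where $s$ is the number of nonterminals in a quadratic Greibach grammar for $L\setminus\{\varepsilon\}$.*

*Proof sketch.* Divide the input into blocks of length $B$. During one block, a PDA can push or pop a *record* with $g^B$ possible values. For large $B$, this is room for a substring of length at most $B$ and two nonterminals. The difficulty is to add or remove only one record per block.

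Each pending nonterminal in a leftmost derivation is pushed in one block and popped in another. Adjacent nonterminals pushed in the same block can be summarized by the past text that pushed them. Those popped in the same block can be summarized by the future text that they will generate. Neither summary is enough alone, because a block may pop nonterminals pushed in many blocks, and may push nonterminals that will be popped in many.

We use both. We group the stack greedily from the bottom, so that the lowest members of different groups share neither a push block nor a pop block. Each block then creates at most one group and destroys at most one. The full proof is in Appendix A.1. ∎

Spreading grammatical information across a block of letters is also the idea behind the result of Crespi Reghizzi & San Pietro (2019). The grouping is what lets us store only one block of text per record. It amounts to choosing a vertex cover of the edges that cross a cut, as in maximum matching width (Vatshelle, 2012).

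**Proposition 2.** *A language accepted by a restricted PDA with $g$ stack symbols is recognized by a polynomial-precision RNS-RNN with $g$ stack symbols.*

*Proof sketch.* This is the conversion of DuSell & Chiang (2023). We check its margin in Appendix A.2. ∎

Their construction for intersections uses the union of the stack alphabets of the component PDAs. By Proposition 1, these alphabets can be made identical. So $k+1$ stack symbols also suffice for an RNS-RNN to recognize any finite intersection of CFLs over $k\ge2$ letters.

## 4 Capacity

We now show that Proposition 1 cannot be improved, first for automata and then for networks.

### 4.1 Automata

DuSell & Chiang (2023) limit the capacity of real-time PDAs by counting configurations. To rule out exactly $k$ stack symbols, we count across all lengths at once, combining a fooling set (Birget, 1992) with Kraft's inequality.

**Proposition 3.** *For $k\ge2$, every restricted PDA for $\{ww^R\mid w\in\{0,\dots,k-1\}^*\}$ has at least $k+1$ stack symbols.*

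*Proof sketch.* The stacks reached at the midpoints of suitable palindromes form one prefix code per state. With $k$ symbols, their Kraft sum diverges. See Appendix B.1. ∎

### 4.2 Networks

This argument does not apply to networks, which can store information in the weights of runs. However, their behavior over the next $m$ steps depends on only about $|\Gamma|^m$ real numbers. We give a language that requires slightly more than that many independent answers.

Lookup languages of this kind go back to Hartmanis & Stearns (1965). We count answers by the method of Goldberg & Jerrum (1995). Related arguments give lower bounds for sigmoid circuits (Koiran, 1996; Li et al., 2026).

**Proposition 4.** *For all integers $g\ge1$ and $b\ge2$, there is an unambiguous CFL over $g+1$ letters, with growth rate at most $\max(g,4^{1/b})$, that no polynomial-precision RNS-RNN or VRNS-RNN with at most $g$ stack symbols recognizes. This holds for any number of states and hidden units and any vector size.*

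*Proof sketch.* A prefix encodes a tree with labeled leaves, and a suffix asks for the label at a given address. Addresses use $g$ letters freely and one further letter exactly five times. There are $\Theta(m^5g^m)$ addresses of length $m$, so the extra letter does not raise the growth rate.

The network's answers depend on $O(m^2g^m)$ real numbers. Polynomial precision lets us replace its activations by rational functions, after which each number accounts for only $O(m^2)$ independent answers. See Appendix B.2. ∎

### 4.3 The threshold

**Theorem 5.** *For every real $\lambda>1$ and integer $g\ge1$, the following are equivalent.*

1. *$g>\lambda$.*
2. *Every CFL of growth rate at most $\lambda$ is accepted by a restricted PDA with $g$ stack symbols.*
3. *Every CFL of growth rate at most $\lambda$ is recognized by a polynomial-precision RNS-RNN with $g$ stack symbols.*
4. *Every unambiguous CFL of growth rate at most $\lambda$ is recognized by a polynomial-precision RNS-RNN or VRNS-RNN with $g$ stack symbols.*

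*Proof.* Proposition 1 gives $1\Rightarrow2$, Proposition 2 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. If $g\le\lambda$, choose $b\ge2$ with $4^{1/b}\le\lambda$. Proposition 4 then refutes statement 4. ∎

For a fixed input alphabet of size $k\ge2$, Propositions 1 and 3 show that restricted PDAs need exactly $k+1$ stack symbols to cover all CFLs. Propositions 1, 2 and 4 show that polynomial-precision networks need either $k$ or $k+1$. Theorem 5 does not decide between these, because the hard language of growth rate $k$ uses $k+1$ letters.

These are worst-case statements over classes of languages. They are consistent with the large savings that DuSell & Chiang (2023) observed on string reversal.

## 5 Conclusion

We showed that every CFL over $k\ge2$ letters has a restricted PDA with $k+1$ stack symbols, and that this number is optimal. More generally, $\lfloor\lambda\rfloor+1$ symbols are necessary and sufficient for the CFLs of growth rate at most $\lambda>1$. At polynomial precision, neither a neural controller nor a stack of vectors changes that threshold.

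Our construction pays for its small alphabet with additional states, so it does not by itself make these networks cheaper to run. We leave open whether networks can manage with $k$ symbols over exactly $k$ letters, and whether the threshold holds without a margin assumption.

## A Proofs of the recognition results

### A.1 Proof of Proposition 1

The case $L\subseteq\{\varepsilon\}$ is trivial. Otherwise, take a grammar for $L\setminus\{\varepsilon\}$ in quadratic Greibach form (Greibach, 1965), so that every rule has one of the forms

$$A\to a,\qquad A\to aX,\qquad A\to aXY.$$

Let it have $s$ nonterminals and start symbol $S$. Write $L(A)$ for the language generated by $A$.

**Entries and segments.** Fix a leftmost derivation of a string $w$ of length $n\ge1$. After $t<n$ steps, the sentential form is $w[1..t]\,A_t\,\alpha_t$. We call $\alpha_t$ the *stack* at time $t$, and its nonterminal occurrences *entries*. Different occurrences are different entries, even if they have the same label.

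A rule $A\to aXY$ pushes the entry $Y$, and a rule $A\to aX$ leaves the stack alone. A rule $A\to a$ pops the top entry, which becomes the next $A_t$; if there is no entry, the derivation ends. For $t\le t'<n$ and any sequence of entries $\beta$,

$$\alpha_{t'}=\beta\alpha_t\quad\text{implies}\quad A_t\Rightarrow^* w[t+1..t']\,A_{t'}\,\beta, \tag{1}$$

since no entry of $\alpha_t$ has been popped in between.

Let $\mathrm{in}(e)$ and $\mathrm{out}(e)$ be the steps at which entry $e$ is pushed and popped. Let $\mathrm{yd}(e)$ be the substring of $w$ that it derives, and extend $\mathrm{yd}$ to sequences by concatenation. If $e$ lies directly on $e'$, then

$$\mathrm{yd}(e)=w[\mathrm{out}(e)+1..\mathrm{out}(e')]. \tag{2}$$

A *segment* is a sequence $H=e_1\cdots e_j$ of consecutive entries of some stack, top first. With $i=\mathrm{in}(e_j)$ and $i'=\mathrm{in}(e_1)$, define two languages:

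$$\mathrm{Fut}(H)=\mathrm{yd}(e_1\cdots e_{j-1})\,L(e_j),$$

$$\mathrm{Past}(H)=\{z\in\Sigma^*\mid A_{i-1}\Rightarrow^* w[i..i']\,A_{i'}\,z\}.$$

For the empty segment, both are $\{\varepsilon\}$.

**Lemma 6.** *For every segment $H$, we have $\mathrm{yd}(H)\in\mathrm{Fut}(H)\subseteq\mathrm{Past}(H)$. For every segment $HH'$,*

$$\mathrm{Fut}(HH')\subseteq\mathrm{Fut}(H)\,\mathrm{Fut}(H'),\qquad \mathrm{Past}(H)\,\mathrm{Past}(H')\subseteq\mathrm{Past}(HH').$$

*If $H'$ is nonempty, then $\mathrm{Fut}(HH')=\mathrm{yd}(H)\,\mathrm{Fut}(H')$.*

*Proof.* The claims that involve only $\mathrm{yd}$ and $\mathrm{Fut}$ follow from the definitions. For nonempty $H$, we have $\alpha_{i'}=H\alpha_{i-1}$. By (1), $L(e_1)\cdots L(e_j)\subseteq\mathrm{Past}(H)$, and so $\mathrm{Fut}(H)\subseteq\mathrm{Past}(H)$.

For the remaining inclusion, assume that $H$ and $H'$ are nonempty. Suppose the top entry of $H'$ is pushed at step $\ell$ and the bottom entry of $H$ at step $i$. Then $\alpha_{i-1}=\alpha_\ell$, so (1) gives $A_\ell\Rightarrow^*w[\ell+1..i-1]\,A_{i-1}$. Compose a derivation witnessing $z'\in\mathrm{Past}(H')$, this derivation, and one witnessing $z\in\mathrm{Past}(H)$. The result witnesses $zz'\in\mathrm{Past}(HH')$. ∎

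**Groups and records.** Divide the steps into consecutive blocks of length $B\ge2$, the last of which may be shorter. An entry is *born* in the block containing $\mathrm{in}(e)$ and *dies* in the block containing $\mathrm{out}(e)$. Going up a stack, birth blocks never decrease and death blocks never increase.

Mark some entries of each stack as *leaders*. The bottom entry is a leader. Given a leader $e$, the next leader is the lowest entry above it whose birth block and death block both differ from those of $e$. The *group* of $e$ consists of $e$ and the entries above it and below the next leader.

**Lemma 7.**

1. *Whether an entry is a leader does not change while it is on the stack.*
2. *The leaders of a stack have distinct birth blocks and distinct death blocks.*
3. *In each group, all entries are born in the same block, or all die in the same block.*

*Proof.* Leadership depends only on the entry and those below it, which gives part 1. Along successive leaders, birth blocks strictly increase and death blocks strictly decrease, which gives part 2. The top entry of a group shares its birth block or its death block with the leader. By monotonicity, all entries between them share that block too. ∎

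For a group $H$, define

$$\mathrm{Rec}(H)=\begin{cases}\mathrm{Fut}(H)&\text{if all entries of $H$ die in the same block,}\\ \mathrm{Past}(H)&\text{otherwise.}\end{cases}$$

Set $\mathrm{Rec}$ of the empty segment to $\{\varepsilon\}$. We always have $\mathrm{Fut}(H)\subseteq\mathrm{Rec}(H)\subseteq\mathrm{Past}(H)$.

Let $\dashv$ be a new letter. A *record* is either $\{\dashv\}$ or a nonempty language of one of the forms

$$u\,L(X),\qquad \{z\in\Sigma^*\mid A\Rightarrow^*uA'z\},$$

where $u$ has length at most $B$ and is a substring of a member of $L$. For every group $H$, the language $\mathrm{Rec}(H)$ is a record. This follows from (2) in the first case of its definition, and from Lemma 7(3) in the second.

The set $\mathcal R$ of records does not depend on $w$, and

$$|\mathcal R|\le1+2s^2\sum_{m\le B}f_L(m). \tag{3}$$

Since $\lambda(L)<g$ and $g\ge2$, the right side is $o(g^B)$. Fix $B$ so that $|\mathcal R|\le g^B$.

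The *list* at time $t$ consists of the records of the groups of $\alpha_t$, top first, followed by two copies of $\{\dashv\}$.

**Lemma 8.** *Let $t$ be a multiple of $B$, and let $t'=t+B<n$. The list at time $t'$ is obtained from the list at time $t$ by replacing its first two records $R_1,R_2$ with records $R'_1,\dots,R'_c$, where $c\in\{1,2,3\}$ and*

$$w[t+1..t']\,L(A_{t'})\,R'_1\cdots R'_c\ \subseteq\ L(A_t)\,R_1R_2. \tag{4}$$

*Proof.* Write $\alpha_t=\pi\kappa$ and $\alpha_{t'}=\nu\kappa$, where $\kappa$ consists of the entries common to both stacks. The entries of $\pi$ die in the current block, and those of $\nu$ are born in it. By Lemma 7(2), each of $\pi$ and $\nu$ contains at most one leader.

Write $\pi=\pi_1\pi_0$, where $\pi_1$ consists of the leader in $\pi$ and everything above it, or is empty if there is no such leader. Write $\nu=\nu_1\nu_0$ in the same way. Let $H$ be the top group of $\kappa$. If $\kappa$ is empty, then $H$, $\pi_0$ and $\nu_0$ are all empty.

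By Lemma 7(1), the groups $\pi_1,\pi_0H$ are replaced by $\nu_1,\nu_0H$, ignoring empty segments, and no other group changes. We prove three inclusions.

*(a) $\mathrm{Rec}(\nu_1)\,\mathrm{Rec}(\nu_0H)\subseteq\mathrm{Past}(\nu)\,\mathrm{Rec}(H)$.*

This is immediate if $\nu_0$ is empty. Otherwise, the entries of $\nu_0$ are born in a later block than the leader of $H$. So all entries of $\nu_0H$ die in the same block, and

$$\mathrm{Rec}(\nu_0H)=\mathrm{yd}(\nu_0)\,\mathrm{Fut}(H)\subseteq\mathrm{Past}(\nu_0)\,\mathrm{Rec}(H).$$

Now use $\mathrm{Rec}(\nu_1)\subseteq\mathrm{Past}(\nu_1)$ and Lemma 6.

*(b) $w[t+1..t']\,L(A_{t'})\,\mathrm{Past}(\nu)\subseteq L(A_t)\,\mathrm{Fut}(\pi)$.*

Let $\ell$ be the step at which the bottom entry of $\pi$ is popped, or let $\ell=t$ if $\pi$ is empty. Then $\alpha_\ell=\kappa$. We first claim that

$$w[\ell+1..t']\,L(A_{t'})\,\mathrm{Past}(\nu)\subseteq L(A_\ell). \tag{5}$$

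If $\nu$ is empty, this follows from (1). Otherwise, let the bottom and top entries of $\nu$ be pushed at steps $i$ and $i'$. We have $\ell<i$, $\alpha_{i-1}=\alpha_\ell$ and $\alpha_{i'}=\alpha_{t'}$. So (1) gives

$$A_\ell\Rightarrow^*w[\ell+1..i-1]\,A_{i-1},\qquad A_{i'}\Rightarrow^*w[i'+1..t']\,A_{t'}.$$

Placing a derivation from the definition of $\mathrm{Past}(\nu)$ between these proves (5).

If $\pi$ is empty, (5) is (b). Otherwise, $A_\ell$ is the bottom entry of $\pi$, and $w[t+1..\ell]$ is a member of $L(A_t)$ followed by the yields of the other entries of $\pi$. Thus $w[t+1..\ell]\,L(A_\ell)\subseteq L(A_t)\,\mathrm{Fut}(\pi)$, and (b) follows from (5).

*(c) $\mathrm{Fut}(\pi)\,\mathrm{Rec}(H)\subseteq\mathrm{Rec}(\pi_1)\,\mathrm{Rec}(\pi_0H)$.*

All entries of $\pi_1$ die in the current block, so $\mathrm{Rec}(\pi_1)=\mathrm{Fut}(\pi_1)$. This settles the case of empty $\pi_0$. Otherwise, the entries of $\pi_0$ die in an earlier block than the leader of $H$, so $\mathrm{Rec}(\pi_0H)=\mathrm{Past}(\pi_0H)$. By Lemma 6,

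$$\mathrm{Fut}(\pi)\,\mathrm{Rec}(H)\subseteq\mathrm{Fut}(\pi_1)\,\mathrm{Past}(\pi_0)\,\mathrm{Past}(H)\subseteq\mathrm{Rec}(\pi_1)\,\mathrm{Rec}(\pi_0H).$$

Applying (a), (b) and (c) in order gives

$$w[t+1..t']\,L(A_{t'})\,\mathrm{Rec}(\nu_1)\,\mathrm{Rec}(\nu_0H)\subseteq L(A_t)\,\mathrm{Rec}(\pi_1)\,\mathrm{Rec}(\pi_0H).$$

After dropping empty segments, the right side has at most two records, and the two sides differ by at most one in their number of records. Append unchanged records of the list to both sides until the right side has exactly two. This gives (4). ∎

**The automaton.** Let $|\Gamma|=g$, and fix an injective code $\mathcal R\to\Gamma^B$. Codewords may contain $\bot$.

Between blocks, the PDA represents a nonterminal $A$ and a list of records $R_1,\dots,R_h$ with $h\ge2$. It keeps $A,R_1,R_2$ in its state, and keeps the codes of $R_3,\dots,R_h$ on its stack above the initial $\bot$. It starts with $A=S$ and the list $\{\dashv\},\{\dashv\}$. At each block boundary, it guesses one of two kinds of move.

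*An ordinary move* consists of a string $z\in\Sigma^B$, a nonterminal $A'$, and one to three records satisfying

$$z\,L(A')\,R'_1\cdots R'_c\subseteq L(A)\,R_1R_2.$$

The PDA checks that the next $B$ letters spell $z$. During these steps, it acts as follows.

- If $c=3$, it pushes the code of $R'_3$.
- If $c=2$, it replaces the top symbol by itself.
- If $c=1$, it pops $B$ symbols and decodes them as its new second record. If no code is present, the run empties the stack and fails.

It then holds $A'$ and the first two records of the new list in its state.

*A final move* consists of a string $z\in\Sigma^*$ with $1\le|z|\le B$ such that $z{\dashv}$ is a prefix of a member of $L(A)R_1R_2$. The PDA reads $z$, replacing the top symbol by $\bot$ at each step. It then enters an accept state with no outgoing transitions.

The initial state is a fresh copy that is never reentered, and it is accepting exactly when $\varepsilon\in L$. There are finitely many moves, so this defines a restricted PDA. We claim only its existence, and do not need to decide the inclusions above.

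*Soundness.* After reading a prefix $x$ by ordinary moves, the PDA satisfies

$$x\,L(A)\,R_1\cdots R_h\subseteq L\,{\dashv}{\dashv}.$$

This holds initially and is preserved by each ordinary move. All records are nonempty. So if a final move reads $z$, then $xz{\dashv}$ is a prefix of a member of $L\,{\dashv}{\dashv}$, and $xz\in L$.

*Completeness.* Given a derivation of $w$, Lemma 8 supplies an ordinary move for every block but the last. At the start of the last block, at time $t$, all remaining entries die in that block. They therefore form at most one group, and $w[t+1..n]\in L(A_t)\,\mathrm{Fut}(\alpha_t)$. The list is either $\{\dashv\},\{\dashv\}$ or $\mathrm{Fut}(\alpha_t),\{\dashv\},\{\dashv\}$, so a final move is available.

*Size.* For $k\ge2$ letters and $g=k+1$, (3) gives $|\mathcal R|\le5s^2k^B$. Since $(1+1/k)^k\ge2$, we may take $B=k\lceil\log_2(5s^2)\rceil$. A state holds a constant number of nonterminals, records, and strings of length at most $B$. There are thus $(k+1)^{O(B)}=(2s)^{O(k\log k)}$ states. ∎

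### A.2 Proof of Proposition 2

Add to the PDA a nonaccepting trap state, which can be entered from the initial configuration and loops on every letter without changing the stack. This keeps the denominator of the reading positive.

Use one-hot inputs. Give the input and output gates bias $+\infty$, and give the forget gates bias $-\infty$. For each letter $a$, use a hidden unit whose value is $\tanh(\tanh1)$ when $w_t=a$ and zero otherwise. Connect it to the log-weight of a transition with weight $0$ if the PDA has that transition on $a$, and with weight $-\infty$ if not. Every run of the PDA that keeps its stack nonempty now has weight 1, and all other runs have weight 0.

One more hidden unit holds $\tanh(\tanh p)$, where $p$ is the sum of $\mathbf r_{t-1}[(q,\bot)]$ over accept states $q$. When $\texttt{EOS}$ is read, $p=0$ if $w\notin L$. Otherwise $p\ge(|Q|(2g+1))^{-|w|}$, because each configuration has at most $|Q|(2g+1)$ successors. Set

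$$y=\sigma\big(\sigma(\tanh(\tanh p))-\tfrac12\big).$$

Then $y-\frac12=\Theta(p)$. The only numbers multiplied by infinite weights are $0$ and $\tanh(\tanh1)$, so the margin is $2^{-O(|w|+1)}$. ∎

## B Proofs of the capacity results

### B.1 Proof of Proposition 3

Let $U$ be the set of strings whose length is a positive multiple of 4 and which have no palindromic suffix whose length is a positive multiple of 4. At each such length, the fraction of strings excluded is at most $\sum_{j\ge1}k^{-2j}\le\frac13$. Hence

$$\sum_{u\in U}k^{-|u|}=\infty.$$

For distinct $u,v\in U$, the string $vu^R$ is not a palindrome. This is clear if $|u|=|v|$. Otherwise, the longer of $u$ and $v$ would consist of the shorter followed by a palindrome whose length is a positive multiple of 4.

Suppose a restricted PDA with $g\le k$ stack symbols accepts the language. For each $u\in U$, choose an accepting run on $uu^R$, and let $q_u$ be its state after $u$. Let $\gamma_u$ be the top $|u|+1$ symbols of its stack at that time, or the whole stack if it is shorter.

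The rest of the run never pops the bottom symbol of $\gamma_u$. So $u^R$ is accepted from state $q_u$ with any stack that begins with $\gamma_u$. If $q_u=q_v$ and $\gamma_u$ is a prefix of $\gamma_v$, the PDA therefore accepts $vu^R$, which forces $u=v$.

For each state, the strings $\gamma_u$ are thus distinct and form a prefix code. Kraft's inequality gives

$$\sum_{u\in U}k^{-|u|-1}\le\sum_{u\in U}g^{-|\gamma_u|}\le|Q|,$$

a contradiction. ∎

### B.2 Proof of Proposition 4

We use the following form of Warren's (1968) theorem, as given by Goldberg & Jerrum (1995). For $M\ge W$, any $M$ real polynomials of degree at most $d\ge1$ in $W$ variables realize at most $(8edM/W)^W$ sign vectors in $\{-,0,+\}^M$.

**The language.** Let $\Sigma=\{0,\dots,g\}$, and take four further terminals $\bullet,\oplus,\ominus,\#$. Consider the grammar

$$S\to\bullet\,T^jS\,j\quad(j\in\Sigma),\qquad S\to\oplus\,V\#,$$

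$$T\to\bullet\,T^{g+1}\mid\oplus\mid\ominus,\qquad V\to\bullet V\mid\oplus V\mid\ominus V\mid\varepsilon.$$

The nonterminal $T$ unambiguously generates the preorder encodings of $(g+1)$-ary trees with leaves labeled $\oplus$ or $\ominus$. These encodings form a prefix code.

The whole grammar is unambiguous. The string after $\#$ determines the $S$-rules, the prefix property determines the yield of each $T$, and $V$ generates the remainder. If $\xi$ encodes a tree, then $\xi\#v$ is generated exactly when the path $v^R$ from the root ends at a leaf labeled $\oplus$.

Keep only those strings in which the letter $g$ occurs exactly five times after $\#$. Then replace $\bullet,\oplus,\ominus,\#$ by four distinct strings in $\{0,1\}^b$. Call this replacement $\phi$, and call the resulting language $L\subseteq\Sigma^*$.

The first operation is an intersection with a regular language. The second is a homomorphism that is injective on this language, because the first codeword equal to $\phi(\#)$ marks the end of the encoded part. So $L$ is an unambiguous CFL.

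A substring of a member of $L$ consists of a substring of a sequence of codewords, followed by a string with at most five occurrences of $g$. Hence

$$f_L(m)\le\sum_{i=0}^m b\,4^{i/b+2}\,(m+1)^5g^{m-i},$$

and $\lambda(L)\le\max(g,4^{1/b})$.

Let $Y_m$ be the set of strings in $\Sigma^m$ with exactly five occurrences of $g$. Then

$$|Y_m|=\binom m5g^{m-5}.$$

For each $Z\subseteq Y_m$, take the complete tree of depth $m$ whose $\oplus$-leaves have the addresses $v^R$ for $v\in Z$. Let $\xi_Z$ be its encoding and let $x_Z=\phi(\xi_Z\#)$. For all $v\in Y_m$,

$$x_Zv\in L\iff v\in Z. \tag{6}$$

All the strings $x_Zv$ have the same length $n=2^{O(m)}$.

Suppose that a polynomial-precision network with at most $g$ stack symbols recognizes $L$. From here on, constants may depend on this network and on $g$ and $b$. Its margins on strings of length $n$ are at least some $\mu\le1$ with $\log(1/\mu)=2^{O(m)}$.

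**Summarizing a prefix.** Let $\theta_Z$ be the vector of the following numbers, taken after the network has read $x_Z$:

- The coordinates of $\mathbf h$ and $\mathbf c$.
- For each state $q$ and each $\gamma\in\Gamma^+$ with $|\gamma|\le m+1$, the total weight of runs that end in $q$ and whose stack, truncated to its top $m+1$ symbols, is $\gamma$.
- For a VRNS-RNN, for each such $q,\gamma$ and each position of $\gamma$, the weighted sum over those runs of the vector at that position.

This vector has $W=O(m^2g^m)$ coordinates.

In $m$ further steps, no run can pop its $(m+1)$st symbol, so the truncation does not affect any reading during those steps. Each reading coordinate is a ratio of two sums of nonnegative terms. Each term is a coordinate of $\theta_Z$, times at most $m$ new transition weights, one per step, times at most one coordinate of a newly pushed vector. Thus $\theta_Z$ and $v$ determine the output on $x_Zv$.

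**Replacing the activations.** We approximate this computation, starting from the exact value of $\theta_Z$.

Express $\sigma$ and $\tanh$ as rational functions of $\exp$. Hidden states and readings are bounded by 1 in absolute value, and $|\mathbf c_t|\le t$ coordinatewise. So all finite arguments of $\exp$ lie in an interval $[-A,A]$ with $A=O(n)$. We enlarge $A$ by a constant factor to allow for errors of size at most 1. On this interval, a Taylor polynomial of degree

$$D=O(A+\log(1/\eta))$$

approximates $\exp$ with relative error at most $\eta$. Replace $\exp$ by this polynomial.

Whenever a number is multiplied by an infinite weight, compare its approximation with $\mu/2$ and $-\mu/2$ to classify it as positive, negative or zero. Use the exact limiting value of the activation for an infinite argument. As long as all errors are at most $\mu/4$, these classifications are correct. In particular, exactly the same transitions have weight zero in both computations.

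To bound the errors, measure those of nonzero transition weights on a logarithmic scale, and all others additively. Suppose all errors so far are at most $\delta$. One controller step has error $O(n(\delta+\eta))$, since the activations are Lipschitz, the finite parameters are constants, and the memory cells have size $O(n)$.

Next suppose that the transition weights and pushed vectors have errors at most $\delta'\le1/m$. Every product of transition weights then changes by a factor between $e^{-m\delta'}$ and $e^{m\delta'}$. All terms of a reading are nonnegative, and its coordinates lie in $[0,1]$. So the reading has error $O(m\delta')$, however small its denominator is, and that denominator stays positive.

One full step therefore increases the error bound from $\delta$ to $O(n^2(\delta+\eta))$. For a large enough constant $C$, take

$$\eta=\frac{\mu}{4(Cn^2)^{m+3}}.$$

By induction, all errors through the $m$ letters, the $\texttt{EOS}$ step and the output layer are at most $\mu/(4n^2)$. This also maintains the two conditions on errors used above. The approximate output exceeds $\frac12+\frac\mu2$ exactly when $x_Zv\in L$. With this choice of $\eta$, we have $D=2^{O(m)}$.

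**Counting answers.** Fix $v\in Y_m$, and regard the approximate computation as a procedure whose input is $\theta\in\mathbb R^W$. It makes $O(m)$ comparisons, so it has $2^{O(m)}$ branches. On each branch, every quantity is a ratio of polynomials in $\theta$. The denominators are nonzero at any $\theta_Z$ that follows that branch.

We bound the degrees of these polynomials. A controller step uses a constant number of arithmetic operations and degree-$D$ polynomials, so it multiplies the maximum degree by $D^{O(1)}$. A reading involves only $O(m)$ new transition weights and vector coordinates, each at most once in any term. Clearing their denominators multiplies the maximum degree by $O(m)$. All degrees are therefore at most

$$d=(mD)^{O(m)}=2^{O(m^2)}.$$

For each comparison, on each branch, for each $v\in Y_m$, collect the numerator and denominator of the difference being compared. This gives $M=2^{O(m)}$ polynomials; repeat some if necessary so that $M\ge W$.

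Their signs at $\theta_Z$ determine the answer for every $v\in Y_m$. By (6), they determine $Z$. Warren's theorem now gives

$$2^{|Y_m|}\le(8edM/W)^W,$$

and hence

$$\binom m5g^{m-5}=O(m^2W)=O(m^4g^m).$$

This is false for large $m$. ∎
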